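# Federated Granger Causality Is Identifiable Through Unknown Client Filters, Clocks and Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated Granger causality learning, the server never sees the clients' states. It sees the outputs of local filters, driven by noisy sensors and stamped by local clocks. These distortions can create or reverse edges. This paper shows that, for most networks with feedback, the server need not know any of them. Let scalar latent states follow a vector autoregression of given order with unknown innovation covariance. Let each client apply an arbitrary unknown linear filter, possibly non-causal, and add private noise with arbitrary autocorrelation. We prove that if the Granger graph is strongly connected and has two vertex-disjoint edges, then for almost all parameters the cross-client covariances determine the entire autoregression up to units. On every other connected graph this statement fails. The identification theorem extends to vector states passed through unknown Kalman filters. For scalar states we also construct an explicit $\sqrt T$-consistent estimator, with asymptotically exact confidence intervals and tests for individual edges.

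## 1 Introduction

Granger causality infers direction from timing, and federation interferes with timing. In the framework of Mohanty et al. (2025), each client runs a Kalman filter that ignores the other clients and transmits its output. The server receives a filtered version of the latent state, plus sensor noise that the filter has made autocorrelated. If the clients' clocks disagree, the messages are also shifted in time.

Mohanty, Mohamed and Gebraeel (2026) propagate variances through this procedure. Under a contraction hypothesis they show that the contribution of the initialization dies out, and they use the limiting variances to test edges. A prior question remains. If the local models are wrong or undisclosed, do the messages determine the latent edges at all? For two scalar clients they do not, because suitable filters make any two coupled systems indistinguishable.

We show that the answer changes with four clients. A clock offset adds to one edge of a feedback loop exactly the delay it removes from the next. More generally, certain ratios of cross-spectra cancel all client-side distortions. The work lies in proving that these ratios determine the network, including its absent edges. We consider four questions:

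• **Sources:** What does the server not know about the clients?
• **Propagation:** Which features of the network survive local processing?
• **Impact:** On which graphs do these features determine the model?
• **Utility:** Can they support calibrated inference on one edge?

**Main Contributions:**

**(1)** We give algebraic conditions under which the messages determine the latent autoregression. The competing model may have any graph and any innovation covariance, and need not be generic (Theorem 6.1).

**(2)** We prove that these conditions hold for almost all parameters on every strongly connected graph with two vertex-disjoint edges. On every other connected graph, we construct an open set of unidentified models (Theorem 6.2).

**(3)** For scalar states, we give an asymptotically normal estimator that needs no initial parameter value and never estimates a client's filter (Theorem 7.1).

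## 2 Related Work

Measurement error induces spurious feedback (Newbold, 1978). Without noise, Granger causality is invariant under separate minimum-phase filtering of the signals, but not under general filtering (Barnett and Seth, 2011; Solo, 2016). Anderson et al. (2019) analyze these sensitivities, and David et al. (2008) show that unknown regional filters mislead causal analysis of fMRI. Elvira (2026) discusses the gap between observed and latent graphs.

Existing remedies restrict the measurement process. Nalatore et al. (2007) and Lyu et al. (2020) treat white noise with no unknown filter. Dynamic errors-in-variables theory allows colored noise, but gives partial identification for two signals (Anderson and Deistler, 1984) or takes the network topology as known (Dankers et al., 2015). Bae et al. (2026) rely on approximately inverting the observation map. We know of no earlier result that identifies a Gaussian network of unknown topology under both arbitrary unknown filters and arbitrary private noise.

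Two ideas are borrowed. The cancelling ratios are the tetrads of factor analysis (Spearman, 1904) and the closure quantities of radio interferometry (Jennison, 1958; Twiss et al., 1960). Recovering coprime polynomials from their ratio is the basis of blind channel identification (Xu et al., 1995).

## 3 Preliminaries

**State Space Model.** There are $M\ge2$ clients. Client $m$ has latent state $h_m^t\in\mathbb R^q$, and $p=Mq$. The stacked state is stationary and satisfies
$$h^t=\sum_{j=1}^L A^{(j)}h^{t-j}+w^t,\qquad w^t\overset{\text{iid}}{\sim}\mathcal N(0,Q).\tag{1}$$
Mohanty et al. use $L=1$, in which case we write $A=A^{(1)}$. Put $\mathcal A(z)=I-\sum_jA^{(j)}z^j$. The spectral density is
$$S(z)=\sum_u\operatorname{Cov}(h^{t+u},h^t)z^u=\mathcal A(z)^{-1}Q\,\mathcal A(1/z)^{-\top}.$$
It determines the model through the Yule–Walker equations.

**Granger Causality.** For $n\ne m$, the graph has an edge $n\to m$ if some block $A^{(j)}_{mn}$ is nonzero. A *change of units* replaces each $h_m$ by $g_mh_m$, with $g_m$ a constant invertible matrix. It preserves the graph, and the server can never detect it.

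### 3.1 Federated Learning of Granger Causality

**Client Model.** Client $m$ transmits
$$x_m^t=\sum_{u\in\mathbb Z}\Phi_{m,u}h_m^{t-u}+e_m^t,\qquad \Phi_m(z)=\sum_u\Phi_{m,u}z^u.\tag{2}$$
For example, suppose it measures $y_m^t=C_{mm}h_m^t+v_m^t$ and runs a stable local Kalman filter $x_m^t=B_mx_m^{t-1}+K_my_m^t$. Then
$$\Phi_m(z)=(I-zB_m)^{-1}K_mC_{mm},\tag{3}$$
whether or not its local model is correct. A clock offset multiplies $\Phi_m$ by a power of $z$.

**Server Model.** The server knows $q$ and $L$ and receives the messages. It does not know the filters, the noise laws, $Q$, or any block of the $A^{(j)}$.

## 4 Sources of Uncertainty

**(S1) *Aleatoric*.** The innovations $w^t$ and noises $e_m^t$ cause sampling error.

**(S2) *Epistemic*.** The filters and noise laws are unknown infinite-dimensional parameters. They can leave the network ambiguous even with infinite data.

**Assumptions.**

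**(A1) *Stability*.** $Q\succ0$, and $\det\mathcal A(z)\ne0$ for $|z|\le1$.

**(A2) *Private Filters*.** $\Phi_m=\phi_mO_m$. Here $\phi_m$ is any two-sided scalar filter with real square-summable coefficients. The factor $O_m$ is a real rational $q\times q$ matrix that is *minimum phase*, meaning holomorphic and invertible on $|z|\le1$. There is a subset $\mathcal E$ of the unit circle, of positive measure, on which no $\phi_m$ vanishes.

**(A3) *Private Noise*.** The processes $e_1,\dots,e_M$ have finite second moments. They are uncorrelated with one another and with $h$.

For $q=1$ these assumptions allow delays, non-causal smoothing and narrow-band filters. For every $q$ they include (3), with any clock offset, when $K_mC_{mm}$ is invertible and the clients' sensor noises are independent. The noise need not be white, Gaussian or stationary.

A latent model is **identified** if the following holds for all filters and noises satisfying (A2)–(A3). Every system (1)–(2) that satisfies (A1)–(A3) and has the same covariances $\operatorname{Cov}(x_m^s,x_n^t)$ for $m\neq n$ has the same latent model, up to a change of units.

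## 5 Uncertainty Propagation

By (A3), the cross-spectra of the messages are
$$f_{mn}=\Phi_mS_{mn}\Phi_n^*\qquad(m\ne n).\tag{4}$$

### 5.1 Among Two or Three Clients

Call two latent models *confusable* if they produce the same message law under suitable filters and noises.

**Proposition 5.1 (Small Networks).** Let $q=1$. For $M=2$, any two models with $S_{12}\not\equiv0$ are confusable. For $M=3$, a model with $S_{12}S_{23}S_{31}\not\equiv0$ is confusable with its cyclic relabelings.

### 5.2 Among Four Clients

*Notation.* The matrix
$$P(z)=z^LS(z)^{-1}=z^L\mathcal A(1/z)^\top Q^{-1}\mathcal A(z)$$
is a polynomial of degree at most $2L$. Put $\Delta=\det P$. For coordinate sets $I,J$ of size $r$, Jacobi's identity gives
$$\det S_{I,J}=\pm\,z^{Lr}\det P_{J^c,I^c}\,/\,\Delta.\tag{5}$$
For distinct clients $m,n,k,l$, let $S_{mk,nl}$ be the submatrix with block rows $m,k$ and block columns $n,l$. We use the following signed minors of $P$.

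| Symbol | Definition | Nominal degree |
|---|---|---|
| $\Delta$ | $\det P$ | $2Lp$ |
| $N_{mn}$ | $z^{-Lq}\Delta\det S_{mn}$ | $2L(p-q)$ |
| $E_{mk,nl}$ | $z^{-2Lq}\Delta\det S_{mk,nl}$ | $2L(p-2q)$ |

Zeros are counted on the Riemann sphere, with any shortfall from the nominal degree counted as zeros at $\infty$. A nonzero minor therefore has exactly as many zeros as its nominal degree.

**Lemma 5.2 (Closure Invariants).** Suppose no $N_{mn}$ with $m\neq n$ is identically zero. For distinct $m,n,k,l$, almost everywhere on $\mathcal E$,
$$\frac{\det f_{mn}\det f_{kl}}{\det f_{ml}\det f_{kn}}=\frac{N_{mn}N_{kl}}{N_{ml}N_{kn}},\qquad
\frac{\det f_{mk,nl}}{\det f_{mn}\det f_{kl}}=\frac{\Delta E_{mk,nl}}{N_{mn}N_{kl}}.\tag{6}$$

The left sides are observable, and the right sides depend only on the latent model.

## 6 Population Impact

Call a model with $M\ge4$ **regular** if:

**(R1)** No two of the $N_{mn}$, over ordered pairs $m\ne n$, share a zero.

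**(R2)** The $E_{mk,nl}$ have no zero common to all of them.

**(R3)** The zeros of $\Delta$ are simple, differ from $0$ and $\infty$, and are not zeros of any $N_{mn}$ with $m\neq n$.

**Theorem 6.1 (Identification).** Every regular model is identified.

Condition (R1) says that the first ratio in (6) has the largest degree an autoregression of order $L$ can produce. A competing model then has no degrees left with which to imitate a filter. Competitors of lower order are included, so a regular model is also the unique explanation of least order.

Absent edges are themselves non-generic, so regularity of almost all dense models would say nothing about edge selection. We need it separately on each graph. Let $\mathcal Q$ be any linear space of symmetric matrices that contains the diagonal matrices. Let $\Theta(G,\mathcal Q)$ consist of the models satisfying (A1) with $Q\in\mathcal Q$ and with $A^{(j)}_{mn}=0$ whenever $m\ne n$ and $n\to m$ is not in $G$.

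**Theorem 6.2 (Classification of Graphs).** Let $G$ be a weakly connected directed graph on the clients.

**(a)** Suppose $G$ is strongly connected and has two vertex-disjoint edges. Then for every $q$, $L$ and $\mathcal Q$, all models in $\Theta(G,\mathcal Q)$ outside a proper algebraic subset are regular, and hence identified.

**(b)** Otherwise, already for $q=L=1$ and diagonal $Q$, a nonempty open subset of $\Theta(G,\mathcal Q)$ is not identified.

The graphs in (a) are exactly the strongly connected graphs on at least four clients, other than stars. A single directed cycle qualifies.

## 7 Downstream Utility

For inference we add one assumption.

**(A4) *Sampling*.** We have $q=1$, the process $(h,e)$ is stationary, centered and Gaussian, and $\operatorname{Cov}(x^{t+u},x^t)=O(|u|^{-6})$.

From $T$ observations compute $\hat\Gamma(u)=T^{-1}\sum_tx^{t+u}x^{t\top}$ and $\hat f(z)=\sum_{|u|\le T^{1/8}}\hat\Gamma(u)z^u$. Put $d=2L(M-1)$.

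Each equation below is linear in the real coefficients of its unknown polynomials. We solve it by least squares on the unit circle. For a homogeneous system we take the minimizing unit vector, with its sign set by a random direction drawn once in advance.

1. For distinct $m,n,k,l$, solve $\hat f_{mn}\hat f_{kl}\,b=\hat f_{ml}\hat f_{kn}\,a$ with $\deg a,\deg b\le2d$. Call the solution $(a_{mnkl},b_{mnkl})$.

2. For $k<l$, fix two other clients $m,n$. Solve $a_{mnkl}Y=a_{mnlk}X$ with $\deg X,\deg Y\le d$. Set $\hat N_{kl}=X$ and $\hat N_{lk}(z)=z^dX(1/z)$.

3. For distinct $m,n,l\ge2$, solve $\hat N_{mn}\hat N_{1l}\,b_{mn1l}=t_{mnl}\hat N_{ml}\hat N_{1n}\,a_{mn1l}$ for the scalar $t_{mnl}$. Put $\tau_{23}=1$, $\tau_{2n}=t_{2n3}$ for $n\ge4$, and $\tau_{mn}=t_{nm2}\tau_{2n}$ for $3\le m<n$. For $2\le m<n$, divide $\hat N_{mn}$ and $\hat N_{nm}$ by $\tau_{mn}$.

4. For each tuple $\alpha=(m,n,k,l)$ of distinct clients, put $D_\alpha=\hat N_{mn}\hat N_{kl}-\hat N_{ml}\hat N_{kn}$. Solve the system $D_\alpha X_\beta=D_\beta X_\alpha$ with $\deg X_\alpha\le d-2L$. Then solve the system $\hat\Delta X_\alpha=D_\alpha$ with $\deg\hat\Delta\le d+2L$.

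5. For each $m$, fix two other clients $k,l$. Solve $\hat N_{mm}\hat N_{kl}-\hat\Delta X=\hat N_{ml}\hat N_{km}$ with $\deg\hat N_{mm}\le d$ and $\deg X\le d-2L$.

6. Apply the Yule–Walker equations to the Fourier coefficients of $\pm z^L\hat N/\hat\Delta$. Choose the sign that makes the lag-zero $(1,1)$ entry positive, and rescale so that $\hat Q_{mm}=1$.

Let $\vartheta$ list all entries of the $A^{(j)}$ and the entries of $Q$ above the diagonal, in units with $Q_{mm}=1$. Let $\hat\vartheta$ be the estimate, set to zero if a step is undefined.

**Theorem 7.1 (Calibrated Edge Inference).** Assume (A1)–(A4) and that the model is regular. Almost surely in the sign-setting directions, there is a fixed choice of signs for the units such that
$$\sqrt T(\hat\vartheta-\vartheta)\Rightarrow\mathcal N(0,V),\qquad V\succ0.$$
The plug-in estimate $\hat V$ from (9) is consistent.

Wald intervals therefore have asymptotically exact coverage. The Wald statistic for $(A^{(j)}_{mn})_{j\le L}$ converges to $\chi^2_L$ if $n\to m$ is absent, and grows linearly in $T$ if it is present. Thresholding these statistics at $\log T$ recovers the graph with probability tending to one.

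## 8 Limitations

The results need linear dynamics, equal state dimensions, and noise uncorrelated across clients. The order restriction matters, since shifting one client's clock produces an autoregression of higher order. For $q\ge2$ the matrix part of each filter must be minimum phase, and we prove identification only.

Theorem 6.2(b) allows competitors with any $Q\succ0$. A server that knows $Q$ is diagonal may be able to identify more graphs. Theorem 7.1 is pointwise, for fixed $M$. Its variance can be very large for weak coupling, narrow bands or large networks, and we report no experiments.

# Technical Appendix

## A Proofs

### A.1 Proposition 5.1

It suffices to match the cross-spectra using bounded filters. Independent Gaussian noises with spectra $c-|\phi_m|^2S_{mm}$, for a large constant $c$, then match the auto-spectra. Any bounded function with $\phi(\bar z)=\overline{\phi(z)}$ defines a real filter.

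For $M=2$ and spectra $S,S'$, take $\phi_1=S'_{12}$, $\phi_1'=S_{12}$ and $\phi_2=\phi_2'=1$.

For $M=3$, put $\tau=S_{12}S_{23}S_{31}$ and take
$$\phi_1=|S_{23}|\frac{\overline{S_{12}}}{|S_{12}|},\qquad\phi_2=|S_{31}|,\qquad\phi_3=|S_{12}|\frac{S_{23}}{|S_{23}|}.$$
Then $(f_{12},f_{23},f_{31})=(|\tau|,|\tau|,\tau)$. Cyclic relabeling leaves $\tau$ unchanged. ∎

### A.2 Lemma 5.2

The four clients are distinct, so (4) applies to every block involved. Each numerator and denominator on the left of (6) equals its latent counterpart times $\det\Phi_m\det\Phi_k\,\overline{\det\Phi_n\det\Phi_l}$. This factor is nonzero on $\mathcal E$ and cancels. Substituting the definitions of $N$ and $E$ gives (6). ∎

### A.3 Theorem 6.1

Primes denote a competing system with the same cross-spectra. By (R1), no $N_{mn}$ with $m\neq n$ is identically zero, so $\det f_{mn}\ne0$ almost everywhere on $\mathcal E$. Hence $N'_{mn}\not\equiv0$, and $\phi_m'\ne0$ almost everywhere on $\mathcal E$. The rational functions on the right of (6) agree for the two models on a set of positive measure, so they agree identically.

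**Step 1: the numerators.** We have
$$N'_{mn}N'_{kl}\,N_{ml}N_{kn}=N'_{ml}N'_{kn}\,N_{mn}N_{kl}.$$
By (R1), every zero of $N_{mn}N_{kl}$ is a zero of $N'_{mn}N'_{kl}$ of at least the same multiplicity. The two products have equally many zeros, so they are proportional. Exchanging $k$ and $l$ gives $N'_{mn}N'_{lk}\propto N_{mn}N_{lk}$.

Since $N_{kl}$ and $N_{lk}$ share no zero, the zeros of $N'_{mn}$ are among those of $N_{mn}$, with multiplicity. Counting again gives $N'_{mn}\propto N_{mn}$.

**Step 2: the poles.** The second ratio in (6) now gives $\Delta'E'_{mk,nl}\propto\Delta E_{mk,nl}$. At any point, (R2) supplies a nonvanishing $E_{mk,nl}$, so the order of $\Delta'$ there is at most that of $\Delta$. Both have $2Lp$ zeros. Hence $\Delta'\propto\Delta$ and $E'_{mk,nl}\propto E_{mk,nl}$. In particular the competitor is regular, and
$$\det S'_{mn}\propto\det S_{mn}\qquad(m\ne n).\tag{7}$$

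**Step 3: the scalar filters.** Put $F_m=O_m'^{-1}O_m$, $G_n(z)=F_n(1/z)^\top$ and $\psi_m=\phi_m/\phi_m'$. Almost everywhere on $\mathcal E$,
$$S'_{mn}=\rho_{mn}F_mS_{mn}G_n,\qquad\rho_{mn}=\psi_m\overline{\psi_n}.$$
Thus $\rho_{mn}$ agrees there with a real rational function, for which the identity holds everywhere. By (7), $\rho_{mn}^q\det F_m\det G_n$ is constant.

The zeros and poles of $\det F_m$ lie outside the unit circle, and those of $\det G_n$ lie inside it. So all their orders are multiples of $q$. It follows that $\det F_m\propto\sigma_m^q$ for a real rational minimum-phase scalar $\sigma_m$.

Replace $F_m$ by $F_m/\sigma_m$ and $\psi_m$ by $\sigma_m\psi_m$. Then $\det F_m$ is constant, and each $\rho_{mn}$ is a nonzero real constant. At one typical frequency in $\mathcal E$, all the products $\psi_m\overline{\psi_n}$ are real, so $\rho_{mn}=g_mg_n$ with real $g_m$. Absorbing $g_m$ into $F_m$ gives
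$$F_m=S'_{mn}G_n^{-1}S_{mn}^{-1}\qquad(m\ne n).\tag{8}$$

**Step 4: the matrix filters.** We show that $F_m$ is constant. It has no pole in $|z|\le1$, so fix $z_0$ with $1<|z_0|\le\infty$. Every $G_n$ is holomorphic and invertible at $z_0$.

Suppose $\Delta(z_0)\ne0$. By (R1), choose $n\neq m$ with $N_{mn}(z_0)\ne0$. If $z_0$ is finite, every factor in (8) is holomorphic there. If $z_0=\infty$, the same holds after multiplying both $S$ and $S'$ by $z^L$.

Suppose instead that $\Delta(z_0)=0$. By (R3), $S$ has a simple pole at $z_0$ with a rank-one residue $rs^\top$. By (5), every minor of $S$ has at most a simple pole there. By (R3), $\det S_{mn}$ has exactly a simple pole for $m\neq n$. Hence all blocks $r_m$ and $s_n$ are nonzero. Cramer's rule shows that
$$S_{mn}^{-1}\quad\text{and}\quad T^m_{nl}=S_{mn}^{-1}S_{ml}\qquad(m,n,l\text{ distinct})$$
are holomorphic at $z_0$. Taking residues in $S_{mn}S_{mn}^{-1}=I$ and $S_{mn}T^m_{nl}=S_{ml}$ gives
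$$s_n^\top S_{mn}^{-1}(z_0)=0,\qquad s_n^\top T^m_{nl}(z_0)=s_l^\top.$$

The same facts hold for the competitor, with residue $r's'^\top$. By (8), its matrices are $T'^m_{nl}=G_n^{-1}T^m_{nl}G_l$. So the vectors $\tilde s_n^\top=s_n'^\top G_n(z_0)^{-1}$ also satisfy $\tilde s_n^\top T^m_{nl}(z_0)=\tilde s_l^\top$.

By (R2), choose four clients with $E_{mk,nl}(z_0)\ne0$, and put $H=T^m_{nl}T^k_{ln}$. Both $s_n$ and $\tilde s_n$ lie in the left kernel of $I-H(z_0)$. The Schur complement formula gives
$$\det(I-H)=\frac{\Delta E_{mk,nl}}{N_{mn}N_{kl}},$$
which has a simple zero at $z_0$. That kernel is therefore one-dimensional, and $\tilde s_n\propto s_n$. The matrices $T^m_{nl}(z_0)$ carry this proportionality to every client.

By (8), $F_m$ has at most a simple pole at $z_0$, with residue
$$r_m'\,\tilde s_n^\top S_{mn}^{-1}(z_0)=0.$$
So $F_m$ has no pole on the sphere and is constant. After changing the competitor's units, $S'_{mn}=S_{mn}$ for all $m\ne n$.

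**Step 5: the diagonal blocks.** At each zero of $\Delta$, the residues of $S$ and $S'$ have rank one and have the same nonzero off-diagonal blocks. These determine the diagonal blocks. Indeed, for such a residue $R$ and distinct $m,k,l$,
$$R_{mm}=\frac{R_{ml}\,ab^\top R_{km}}{b^\top R_{kl}\,a}$$
for any vectors $a,b$ that make the denominator nonzero. Thus $S'-S$ has no finite pole. Both matrices vanish at $\infty$ by (R3), so $S'=S$. The Yule–Walker equations finish the proof. ∎

### A.4 Theorem 6.2(a)

Having a common zero on the sphere, or a multiple zero, is a closed algebraic condition on the coefficients of polynomials of fixed nominal degrees. After clearing powers of $\det Q$, irregularity is therefore an algebraic condition on the parameters. It suffices to find one regular point with the prescribed zero pattern. The point may be complex or unstable.

We take $Q$ diagonal and set $A^{(j)}=0$ for $j<L$. Then $P(z)$ is the first-order matrix evaluated at $z^L$. This substitution preserves (R1)–(R3), so assume $L=1$.

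First let $q=1$. Regard the diagonal entries $Q_j$ and the permitted entries of $A$ as indeterminates. "Generic" means outside a proper algebraic subset.

**Step 1: zero and infinity.** The constant and leading coefficients of $P$ are $-A^\top Q^{-1}$ and $-Q^{-1}A$. Take $A=I-\epsilon B$, with $B$ the adjacency matrix and $\epsilon>0$ small. Strong connectivity makes every entry of $A^{-1}$ positive. Hence, generically, neither $\Delta$ nor any $N_{mn}$ vanishes at $0$ or $\infty$.

A diagonal $A$ with distinct entries in $(0,1)$ shows that the zeros of $\Delta$ are generically simple.

**Step 2: conditions (R1) and (R3).** Let $U(z)=\operatorname{adj}(I-zA)$. By strong connectivity, none of its entries is the zero polynomial. Up to powers of $z$ and $\det Q$, the polynomial $N_{mn}$ equals
$$\nu_{mn}=\sum_jQ_j\,U_{mj}(z)\,U_{nj}(1/z),$$
and $\Delta$ equals $\det(I-zA)\det(I-A/z)$.

Work in the unique factorization domain $\mathbb C[A,Q,z,z^{-1}]$. Call an irreducible element *essential* if it is not a power of $z$ times an element free of $z$. By Gauss's lemma, two elements with no common essential factor generically have no common zero in $\mathbb C\setminus\{0\}$. We prove two claims.

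*No essential factor of $\nu_{mn}$ is free of $Q$.* Such a factor $\pi$ would divide $U_{mj}(z)U_{nj}(1/z)$ for every $j$. Give the entries of $A$ degree one. Then $U(z)$ is homogeneous when $\deg z=-1$, and $U(1/z)$ is homogeneous when $\deg z=1$. Factors of homogeneous elements are homogeneous, and an essential element cannot be homogeneous in both gradings. So $\pi$ divides every $U_{mj}(z)$, or it divides every $U_{nj}(1/z)$.

The $j$th of these cofactors does not involve row $j$ of $A$. Thus $\pi$ involves no entry of $A$. Being homogeneous, it is a monomial in $z$, which is a contradiction. The factors of $\Delta$ are free of $Q$, so this claim and Step 1 give (R3).

*For distinct pairs, $\nu_{mn}$ and $\nu_{m'n'}$ share no factor involving $Q$.* Both are linear forms in $Q$, so such a factor would make
$$\frac{U_{mj}(z)\,U_{nj}(1/z)}{U_{m'j}(z)\,U_{n'j}(1/z)}$$
independent of $j$. By the symmetry $z\leftrightarrow1/z$ we may assume $m\ne m'$. Comparing $j=m$ with $j=m'$ gives
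$$\frac{U_{mm}U_{m'm'}}{U_{m'm}U_{mm'}}(z)=\frac{U_{nm'}U_{n'm}}{U_{n'm'}U_{nm}}(1/z).$$
The left side is a rational function of $zA$, and the right side is one of $A/z$. Substitute $zA$ for $A$. The right side becomes independent of $z$. The left side tends to infinity as $z\to0$, because $U(0)=I$. This is a contradiction.

The two claims and Step 1 give (R1) generically.

**Step 3: condition (R2).** Let $n\to m$ and $l\to k$ be vertex-disjoint edges. Take $Q=I$, and let $A$ have ones at $(m,n)$ and $(k,l)$ and zeros elsewhere. Then
$$\det P_{mk,nl}=z^4,\qquad\det P_{nl,mk}=1.$$
These have nominal degree four and no common zero on the sphere. The two minors therefore have no common zero generically.

Fix a parameter with this property and (R1). Fix a point $z_0$, reading $P(\infty)$ as the leading coefficient. There is a pair $I$ of clients for which $P(z_0)_{I,I^c}$ has rank two.

Fix $i\in I$. By (R1), $N_{ij}(z_0)\ne0$ for some $j\ne i$, so the columns of $P(z_0)$ other than column $i$ are independent. In particular the columns $I^c$ form a matrix of rank $M-2$. Extend its two independent rows $I$ to $M-2$ independent rows. The two omitted rows form a set $J$ disjoint from $I$, and $E_{I,J}(z_0)\ne0$ by (5). This proves (R2).

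**Step 4: vector states.** For diagonal $Q$, the Cauchy–Binet formula gives
$$\det P_{I,J}=z^{|I|}\sum_{|H|=|I|}\Big(\prod_{j\in H}Q_j^{-1}\Big)\det\mathcal A(1/z)_{H,I}\,\det\mathcal A(z)_{H,J}.$$
Each determinant on the right is a polynomial in $A/z$ or in $zA$. Hence a minor that is nonzero as a function of $(z,A,Q)$ remains nonzero as a function of $(A,Q)$ at each fixed $z\in\mathbb C\setminus\{0\}$.

We can therefore choose $q$ generic scalar models on $G$, one after another, so that nonzero minors of different models share no zero in $\mathbb C\setminus\{0\}$. Being generic, these models agree on which minors vanish identically, at $0$, and at $\infty$.

Form their direct sum, giving client $m$ the $m$th coordinate of each model. Up to sign, its polynomials $\Delta$, $N_{mn}$ and $E_{mk,nl}$ are the products of the scalar ones. At each point of the sphere, the polynomials that vanish are exactly those that vanish in one of the scalar models. Each zero of $\Delta$ comes from only one model. So the direct sum is regular. ∎

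### A.5 Theorem 6.2(b)

A connected undirected graph without two vertex-disjoint edges is a triangle or a star. There are thus three cases.

**$G$ is not strongly connected.** Split the clients into sets $U$ and $W$, with an edge from $U$ to $W$ and none from $W$ to $U$. Since $Q$ is diagonal, $h'^t=(h_U^t,h_W^{t+1})$ is a stable first-order autoregression with
$$A'=\begin{pmatrix}A_{UU}&0\\A_{WU}A_{UU}&A_{WW}\end{pmatrix},\qquad
w'^t=\begin{pmatrix}w_U^t\\A_{WU}w_U^t+w_W^{t+1}\end{pmatrix}.$$
If the clients in $W$ delay $h'$ by one step, the messages equal $h$. Whenever $A_{WU}\ne0$, the covariance $Q'$ is not diagonal. The models then differ by more than units.

**$G$ is strongly connected and $M\le3$.** Take $A$ with small positive permitted entries and distinct diagonal entries. Then every $S_{mn}(1)$ is positive. By Proposition 5.1 the model is confusable with a cyclic relabeling. Relabeling changes the diagonal of $A$, whereas a change of units does not.

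**$G$ is a strongly connected star.** Let client 1 be the center. Consider the open set of stable invertible $A$ that have a simple eigenvalue $\lambda<0$ and satisfy $A_{ii}>0$ for $i\ge2$. It is nonempty because it contains diagonal matrices. Put
$$D=-\lambda\operatorname{diag}(0,A_{22}^{-1},\dots,A_{MM}^{-1})\,Q\succeq0.$$
Let the messages be $x^t=h^t-\lambda h^{t-1}+e^t$, where $e$ is Gaussian white noise with covariance $D$.

Write $\Sigma=\operatorname{Cov}(h^t)$ and $\Gamma(u)=\operatorname{Cov}(x^{t+u},x^t)$. Using $\Sigma A^\top=A^{-1}(\Sigma-Q)$, we obtain
$$\Gamma(u)=A^uB\quad(u\ge1),\qquad\Gamma(0)=B+Z,$$
where
$$B=A^{-1}(A-\lambda I)(I-\lambda A)\Sigma,\qquad Z=\lambda A^{-1}Q+D.$$
The leaf block of $A$ is diagonal, so the block inverse formula shows that $Z$ has rank one. The range of $B$ is the range of $A-\lambda I$, which is $A$-invariant and has dimension $M-1$. Since $\Gamma(0)$ is invertible, the two ranges are complementary.

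Define $A'$ to equal $A$ on the range of $B$ and zero on the range of $Z$. Then $A'$ is stable and $\Gamma(u)=A'^u\Gamma(0)$ for all $u\ge0$. So $x$ is itself a first-order autoregression. Its spectrum is positive definite, and hence so is its innovation covariance. It explains the messages with no filter and no noise. But $A'$ is singular and $A$ is not. ∎

### A.6 Theorem 7.1

**Step 1: the procedure is exact at the true spectrum.** Run it with $f$ in place of $\hat f$.

By (R1), each system in item 1 has a one-dimensional solution space, spanned by $(a,b)=(N_{mn}N_{kl},N_{ml}N_{kn})$. Each system in item 2 also has a one-dimensional solution space, with $X\propto N_{kl}$. Since $N_{lk}(z)=z^dN_{kl}(1/z)$, we obtain $\hat N_{mn}=c_{mn}N_{mn}$ for nonzero symmetric constants $c_{mn}$.

Put $\kappa_{mn}=c_{mn}/(c_{1m}c_{1n})$. Item 3 finds $t_{mnl}=\kappa_{mn}/\kappa_{ml}$, and therefore $\tau_{mn}=\kappa_{mn}/\kappa_{23}$. After the division,
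$$\hat N_{mn}=\kappa_{23}\,g_mg_nN_{mn},\qquad g_1=1/\kappa_{23},\quad g_m=c_{1m}\ \ (m\ge2).$$

In item 4, $D_\alpha$ is a nonzero constant times $\Delta E_{mk,nl}$. Every solution has the form $X_\alpha=\rho D_\alpha/\Delta$ for a single rational function $\rho$. By (R2) and the degree bound, $\rho$ has no pole on the sphere and is constant. So the solution space is one-dimensional, and $\hat\Delta\propto\Delta$.

In item 5, (5) shows that $\hat N_{mm}=\kappa_{23}g_m^2N_{mm}$ gives a solution. It is unique, because $\Delta$ is coprime to $N_{kl}$ and has degree greater than $d$.

Item 6 therefore receives $S$ up to units and returns $\vartheta$.

**Step 2: smoothness.** The data enter only through the Gram matrices in item 1. Their entries are integrals of quartic expressions in the off-diagonal entries of $\hat f$.

Near $f$, every later operation is smooth. It extracts the eigenvector of a simple smallest eigenvalue, solves a full-rank least-squares problem, integrates a rational function with no pole on the circle, or performs a nonsingular algebraic operation. Almost surely, no sign-setting direction is orthogonal to the corresponding true eigenvector. Consequently
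$$\hat\vartheta_i-\vartheta_i=\int\operatorname{tr}[\Xi_i(\hat f-f)]\,d\mu+O(\|\hat f-f\|_\infty^2),$$
where $\mu$ is the uniform probability on the circle.

The derivative $\Xi_i$ can be taken Hermitian, with zero diagonal and real Fourier coefficients. Its entries are finite linear combinations of powers of $z$ times products of three entries of $f$. Its Fourier coefficients are therefore absolutely summable.

**Step 3: the limit law.** By Isserlis' formula and (A4), each entry of $\hat\Gamma(u)$ has variance $O(1/T)$, uniformly in $u$. The biases sum to $O(1/T)$, and the truncated tail is $O(T^{-5/8})$. Hence $\|\hat f-f\|_\infty=O_p(T^{-3/8})$, and the remainder above is $o_p(T^{-1/2})$.

Fix a real linear combination $\Xi=\sum_ic_i\Xi_i$. Then
$$\int\operatorname{tr}[\Xi\hat f]\,d\mu=T^{-1}\mathbf x^\top\mathbb T\mathbf x.$$
Here $\mathbf x$ stacks the observations, and $\mathbb T$ is the symmetric block Toeplitz matrix of the truncated coefficients of $\Xi$. Both $\mathbb T$ and $\operatorname{Cov}(\mathbf x)$ have bounded operator norm.

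The mean of this quadratic form is $\int\operatorname{tr}[\Xi f]\,d\mu+o(T^{-1/2})$. After multiplication by $\sqrt T$, its $r$th cumulant is $O(T^{1-r/2})$. Its variance is then $2T^{-1}\operatorname{tr}[(\mathbb T\operatorname{Cov}(\mathbf x))^2]$, which converges to $2\int\operatorname{tr}[(\Xi f)^2]\,d\mu$ by absolute summability. This proves asymptotic normality with
$$V_{ij}=2\int\operatorname{tr}[\Xi_if\,\Xi_jf]\,d\mu.\tag{9}$$
The right side, including the derivatives $\Xi_i$, is continuous in $f$ in the uniform norm. Evaluating it at $\hat f$ gives a consistent $\hat V$.

**Step 4: nondegeneracy.** Suppose $c^\top Vc=0$. Then $f^{1/2}\Xi f^{1/2}=0$ almost everywhere. Let $\Phi=\operatorname{diag}(\Phi_m)$. Since $f\succeq\Phi S\Phi^*$ and $S\succ0$, the range of $\Phi$ lies in that of $f$. Hence $\Phi^*\Xi\Phi=0$.

Regularity is an open condition. By Step 1, the procedure is therefore exact for all latent parameters near $\vartheta$, with the filters held fixed. Differentiating in an arbitrary direction $\dot\vartheta$ gives
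$$c^\top\dot\vartheta=\int\operatorname{tr}[\Xi\,\Phi\dot S\Phi^*]\,d\mu=0.$$
Thus $c=0$, and $V\succ0$. ∎
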